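# Second-Order Conic Approximations of the Exponential Cone: The Optimal Trade-off Between the Number of Cones and Their Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential conic constraints are often replaced by second-order conic (SOC) ones before a problem is solved. For accuracy $\epsilon$ on the range $[1/M,M]$, Ye and Xie obtained an approximation with $O(\sqrt{\log(M/\epsilon)})$ SOC constraints, while their lower bound stays bounded as $\epsilon\to0$. This paper closes the gap for every cone dimension at once. We prove that the least number of Lorentz cones of dimension at most $d$ needed to approximate $m$ exponential cones is
$$\Theta\Big(m\Big(1+\frac{\log\log(M/\epsilon)}{\log d}\Big)\Big),$$
with absolute constants. Thus, once $d$ is any fixed positive power of $\log(M/\epsilon)$, a bounded number of SOC constraints per exponential cone suffices. If $d$ is unrestricted, two suffice. Moreover, approximating many cones jointly saves at most a constant factor.

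## 1 Introduction

A mixed-integer exponential conic program (MIECP) becomes a mixed-integer SOC program once each exponential cone is replaced by an SOC approximation. The new program has two natural size parameters, the number of Lorentz cones and their dimension. These play different roles: for instance, $k$ Lorentz cones admit a self-concordant barrier of parameter $2k$ whatever their dimensions. We determine how one parameter can be traded for the other.

### 1.1 Setting

Let $M\ge2$, $0<\epsilon\le1/2$ and $\mathcal R=[1/M,M]$. As in Ye and Xie [15], define
$$K_{\exp}(\alpha)=\{x\in\mathcal R^2\times\mathbb R:\ x_3\le x_2(\log(x_1/x_2)+\alpha)\}.$$
A set $C\subseteq\mathbb R^{3m}$ is an *$\epsilon$-approximation of $m$ exponential cones* if
$$K_{\exp}(-\epsilon)^m\subseteq C\cap(\mathcal R^2\times\mathbb R)^m\subseteq K_{\exp}(\epsilon)^m. \tag{1}$$
It is *outer* if it also contains $K_{\exp}(0)^m$.

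Let $\mathcal L_d=\{y\in\mathbb R^d:y_d\ge\|(y_1,\dots,y_{d-1})\|\}$, with $\mathcal L_1=\mathbb R_+$. An SOC constraint of dimension $d$ requires an affine function of the variables to lie in $\mathcal L_d$. A set is *$(k,d)$-representable* if it is a projection of a set defined by linear equations and at most $k$ SOC constraints of dimension at most $d$. Coefficients are arbitrary real numbers. We write $k^*(m,d,M,\epsilon)$ for the least $k$ such that some $(k,d)$-representable set satisfies (1).

### 1.2 Relevant Literature

Ben-Tal and Nemirovski [1] approximated the exponential function by repeated squaring. Fawzi, Saunderson and Parrilo [5] combined quadrature with square roots to approximate the logarithm in size $O(\sqrt{\log(1/\epsilon)})$ on a fixed interval, and asked for lower bounds. Ye and Xie [15] obtained size $O(\log\log M+\sqrt{\log(M/\epsilon)})$ and stated the lower bound $\Omega(1+\log\log M/\log(1/\epsilon))$, leaving the gap open. The scalar constructions of [5, 15] use three-dimensional cones.

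According to [5], unpublished work of Glineur from 2009 proposed SOC approximations based on the arithmetic-geometric mean. That iteration converges quadratically, so it already points to a doubly logarithmic size for $d=3$. Fast evaluation of the logarithm through Landen transformations is classical [2]. Compositions of higher-degree elliptic transformations are used in [10], and Tang and Townsend [13] give small rational networks for the logarithm. These evaluation schemes do not supply convex formulations. Our main difficulty is to realize a transformation of degree $d$ with $O(1)$ cones of dimension $d$.

Several tools come from the literature on conic representations. Lemma 1 is the diagonal case of the matrix-fractional representation in [8]. Scheiderer [12] proved that closed convex semialgebraic sets in the plane are SOC representable, and Proposition 2 is a quantitative local statement in that spirit. Section 4 uses the passage from slack factorizations to lifts due to Yannakakis [14] and Gouveia, Parrilo and Thomas [6].

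Fawzi and Safey El Din [4] bounded the size of exact lifts from below by applying Bézout's theorem to optimality conditions; see also [11]. We adapt their idea to approximations of product sets.

### 1.3 Summary of Contributions

**Theorem 1.** *For all integers $m\ge1$ and $d\ge3$, all $M\ge2$ and all $0<\epsilon\le1/2$,*
$$k^*(m,d,M,\epsilon)=\Theta\Big(m\Big(1+\frac{\log\log(M/\epsilon)}{\log d}\Big)\Big).$$
*The constants are absolute, and the upper bound is attained by outer approximations.*

Theorem 1 and the explicit construction of Section 2 have the following consequences.

(i) For fixed $\gamma\in(0,1]$, one exponential cone needs only $O(1/\gamma)$ Lorentz cones of dimension $O(\log^\gamma(M/\epsilon))$. For $\gamma<1/2$, this gives a bounded number of constraints together with a total dimension of smaller order than in [5, 15].

(ii) Two Lorentz cones of polylogarithmic dimension suffice.

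(iii) A joint approximation of $m$ exponential cones is at best a constant factor smaller than $m$ separate ones. No relation between $m$ and $\epsilon$ is required.

**Table 1.** Number of SOC constraints per exponential cone, with $\Lambda=\log(M/\epsilon)$.

| | Cone dimension | Upper bound | Lower bound |
|---|---|---|---|
| Ye and Xie [15] | $3$ | $O(\sqrt\Lambda)$ | $\Omega(1+\log\log M/\log(1/\epsilon))$ |
| Theorem 1 | any $d\ge3$ | $O(1+\log\Lambda/\log d)$ | $\Omega(1+\log\Lambda/\log d)$ |
| Theorem 2 | $O(\Lambda\log(1/\epsilon))$ | $2$ | |

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\|P\|_1$ for the sum of the absolute coefficients of a polynomial $P$. All implied constants are absolute. Throughout, $n=\max\{d,50\}$. A *block* is a system of linear equations and $O(1)$ SOC constraints of dimension $O(n)$, possibly with auxiliary variables. Splitting each norm into shorter norms turns a block into $O(1)$ constraints of dimension at most $d$. Recall that $\|z\|^2\le s\tau$ with $s,\tau\ge0$ is one SOC constraint, as is positive semidefiniteness of a $2\times2$ matrix.

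**Organization.** Section 2 gives the two-cone formulation. Section 3 approximates the logarithm on a fixed interval, and Section 4 extends the result to the cone for every $M$. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Approximations Using Two SOC Constraints

Large cones help because many fractions can share one cone.

**Lemma 1.** *Let $a_{ij},s_j\ge0$ for $i\in[N]$ and $j\in[r]$, with $\sum_ja_{ij}s_j>0$ for each $i$. Then $\sum_i b_i^2/(\sum_ja_{ij}s_j)\le t$ if and only if there are $z_j\in\mathbb R^N$ and $\tau_j\ge0$ with*
$$\|z_j\|^2\le s_j\tau_j\quad(j\in[r]),\qquad \sum_j\sqrt{a_{ij}}\,z_{ji}=b_i\quad(i\in[N]),\qquad\sum_j\tau_j=t.$$

*Proof.* By Cauchy–Schwarz, the system implies $b_i^2\le(\sum_ja_{ij}s_j)\sum_{j:s_j>0}z_{ji}^2/s_j$. Divide and sum over $i$. For the converse, take $z_{ji}=b_i\sqrt{a_{ij}}\,s_j/\sum_la_{il}s_l$, which gives equality. ∎

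For $h>0$, define
$$T_h(u)=\frac h2\sum_{r\in\mathbb Z}\Big(\tanh\frac{u+rh}2-\tanh\frac{rh}2\Big).$$
This function is odd and meromorphic, with simple poles at $\pi\mathrm i+h\mathbb Z+2\pi\mathrm i\mathbb Z$. It has period $2\pi\mathrm i$, and telescoping gives $T_h(u+h)=T_h(u)+h$. The Fourier transform of $\frac14\operatorname{sech}^2(u/2)$ is $\pi\omega/\sinh(\pi\omega)$. Applying Poisson summation to $T_h'$ and integrating, we obtain
$$T_h(u)-u=\sum_{l\ge1}\frac{2\pi\sin(2\pi lu/h)}{\sinh(2\pi^2l/h)}=O(e^{-1/h})\qquad(h\le1,\ |\operatorname{Im}u|\le1). \tag{2}$$

**Theorem 2.** *The exponential cone has an outer $\epsilon$-approximation with two SOC constraints of dimension $O(\log(1/\epsilon)\log(M/\epsilon))$.*

*Proof.* Let $1/h$ be a large constant times $\log(1/\epsilon)$, and keep only the terms of $T_h$ with $|r|h\le2\log M+1/h$. For real $|u|\le2\log M$, the omitted terms sum to $O(e^{-1/h})$. With $x=e^u$ and $t_r=e^{-rh}$, the truncated sum is
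$$\gamma-\sum_r\frac{ht_r}{x+t_r},\qquad\text{where }\gamma=\sum_r\frac{ht_r}{1+t_r}.$$
By (2), it is within $\epsilon/2$ of $\log x$ on $[M^{-2},M^2]$. Add $\epsilon/2$, take the perspective and apply Lemma 1. The result is
$$\|z\|^2\le x_1\tau,\quad\|z'\|^2\le x_2\tau',\quad z_r+\sqrt{t_r}\,z_r'=\sqrt{ht_r}\,x_2,\quad x_3=(\gamma+\epsilon/2)x_2-\tau-\tau',$$
with $\tau,\tau'\ge0$. ∎

## 3 Approximating the Logarithm Function on a Fixed Interval

This section first converts short rational programs into exact local SOC representations. It then constructs such a program for the logarithm.

### 3.1 Relaxing Rational Operations

The intermediate quantities of a program need not be convex or concave. We therefore attach to each variable $x$ a variable $X\ge x^2$, and bound every error by the gaps $X-x^2$.

**Definition 1.** A function $f:[-1,1]^a\to\mathbb R$, with $a\in\{1,2\}$, is *tame* if its values and its Lipschitz constant are $O(1)$, and some block in the variables $(x_i,X_i)_{i\in[a]}$ and $(y,Y)$ has the following properties.

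(a) It is feasible whenever $X_i=x_i^2\le1$, $y=f(x)$ and $Y=y^2$.

(b) Every solution with $x_i^2\le X_i\le1$ satisfies $|y-f(x)|+|Y-f(x)^2|=O(V)$, where $V=\sum_i(X_i-x_i^2)$.

**Lemma 2.** *Let $f_0(x)=x,f_1,\dots,f_s$ map $[-1,1]$ to itself, each $f_j$ with $j\ge1$ being a tame function of one or two earlier ones. Link the corresponding blocks through variables $(y_j,Y_j)$ with $y_j^2\le Y_j\le1$. The system is feasible at $(y_j,Y_j)=(f_j(x),f_j(x)^2)$, and every solution satisfies*
$$E_j:=|y_j-f_j(y_0)|+|Y_j-f_j(y_0)^2|\le2^{O(j)}(Y_0-y_0^2).$$

*Proof.* Feasibility follows from (a). We have $E_0=Y_0-y_0^2$ and $Y_i-y_i^2\le2E_i$. Property (b) and the Lipschitz bound then give $E_j=O(\max_{i<j}E_i)$. ∎

The proof also works with two inputs. Hence a composition of $O(1)$ tame functions, with intermediate values in $[-1,1]$, is tame.

**Lemma 3.** *The following functions are tame:*

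*(i) affine functions with $O(1)$ coefficients;*

*(ii) $x^2$ and $x_1x_2$;*

*(iii) any univariate $f$ such that each of $f$ and $f^2$ is a sum of $O(n)$ real fractions $p_i/q_i$ with $\deg p_i,\deg q_i\le4$, $\|q_i-1\|_1\le1/10$ and $\sum_i\|p_i\|_1=O(1)$.*

*Proof.* (i) Introduce $Z$ with $(x_1\pm x_2)^2\le X_1+X_2\pm2Z$. These two constraints give $|Z-x_1x_2|\le V/2$. Put $y=f(x)$, and obtain $Y$ from the expansion of $f(x)^2$ by substituting $X_1,X_2,Z$ for $x_1^2,x_2^2,x_1x_2$.

(ii) We use localizing matrices, as in moment relaxations [7]. Let $(\mu_0,\mu_1,\mu_2)=(1,x,X)$, introduce $\mu_3,\mu_4$, and impose
$$H_0\pm H_1\succeq0,\quad H_0\pm H_2\succeq0,\qquad\text{where }H_i=\begin{pmatrix}\mu_i&\mu_{i+1}\\\mu_{i+1}&\mu_{i+2}\end{pmatrix}.$$
These constraints hold when $\mu_i=x^i$. Evaluating the quadratic forms at $(-x,1)$ gives $|\mu_3-2xX+x^3|\le V$ and $|\mu_4-2x\mu_3+x^2X|\le V$. Hence $\mu_4=x^4+O(V)$, and $(y,Y)=(X,\mu_4)$ serves for $x^2$. For products, use $x_1x_2=(\frac{x_1+x_2}2)^2-(\frac{x_1-x_2}2)^2$.

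(iii) The bounds on the values and the Lipschitz constant are immediate. By (ii) and Lemma 2, one block supplies $\mu_j\in[-1,1]$ with $\mu_j=x^j+O(V)$ for $j\in[8]$. For a polynomial $w$ of degree at most 8, let $w[\mu]$ be the affine form obtained by substituting $\mu_j$ for $x^j$.

Write $f=\sum_ip_i/q_i$ with $p_i\ne0$. Set $\lambda_i=10\|p_i\|_1$, $w_i=q_i+p_i/\lambda_i$ and
$$\Phi_f(\mu)=\sum_i\lambda_i\Big(\frac{w_i[\mu]^2}{(w_iq_i)[\mu]}-1\Big).$$
If $\mu_j=x^j$ for all $j$, then $\Phi_f(\mu)=f(x)$.

Since $\|w_iq_i-1\|_1\le0.32$, each denominator is at least $0.68$ on the cube. Thus $\Phi_f$ is $O(1)$-Lipschitz there, and $\Phi_f(\mu)=f(x)+O(V)$. The same norm bound shows that each denominator is a nonnegative combination of the 17 forms $1$ and $1\pm\mu_j$. By Lemma 1, the constraints
$$\Phi_f(\mu)\le y\le-\Phi_{-f}(\mu),\qquad\Phi_{f^2}(\mu)\le Y\le-\Phi_{-f^2}(\mu)$$
form a block, and this block has properties (a) and (b). ∎

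**Definition 2.** A *gate* is a quotient $g=P/Q$ of real polynomials of degree at most $3n$ with $|P|\le1/2$ and $|Q-1|\le1/50$ on the complex disc $|z|\le100$.

**Proposition 1.** *Every gate is tame.*

*Proof.* Let $N=3n+1$ and $W(z)=1-(z/50)^N$. Put $F_P=P/W$ and $F_Q=Q/W$, and let $F$ be any of $F_P,F_Q,F_P^2,F_Q^2$. Then $F$ vanishes at infinity, and its poles are roots $\omega$ of $W$, of order at most two.

The circle $|z-\omega|=25/N$ encloses no other root. On it, the binomial theorem gives
$$|W|\ge\tfrac12-\big(e^{1/2}-\tfrac32\big)>\tfrac13,$$
so $F=O(1)$. By Cauchy's estimate, the coefficients of the principal part of $F$ at $\omega$ are $O(1/N)$.

For real $x$, the value $F(x)$ is the sum of the real parts of these $N$ principal parts. Each real part can be written as $p_\omega/q_\omega$ with $\deg p_\omega\le3$, $\|p_\omega\|_1=O(1/N)$ and
$$q_\omega=(1-x/\omega)^2(1-x/\bar\omega)^2,\qquad\|q_\omega-1\|_1\le1.02^4-1<1/10.$$
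Hence $F_P$ and $F_Q/2$ are tame by Lemma 3(iii).

On $[-1,1]$, the function $w=25(F_Q-1)$ takes values in $[-1,1]$. The map $w\mapsto\frac1{2(1+w/25)}$ is tame, again by Lemma 3(iii). So $g=2F_P\cdot\frac1{2(1+w/25)}$ is a composition of $O(1)$ tame functions with values in $[-1,1]$. ∎

### 3.2 Exact Local Representations

A *program* of length $s\ge1$ is a sequence $f_0(x)=x,f_1,\dots,f_s$ in which each $f_j$ with $j\ge1$ has one of the forms
$$c_0+c_1f_p+c_2f_q,\qquad f_pf_q,\qquad g(f_p).$$
Here $p,q<j$, the $c_i$ are real with $\sum_i|c_i|\le1$, and $g$ is a gate. The output is $f_s$. Each operation is tame, maps the closed complex unit polydisc into the closed unit disc, and is 2-Lipschitz there in the maximum norm.

**Proposition 2.** *Let $f$ be the output of a program of length $s$, and suppose $\gamma=f''(0)/2>0$. For some $\delta\in[2^{-O(s)}\gamma,1]$, the set $\{(x,t):|x|\le\delta,\ f(x)\le t\}$ is representable by $O(s)$ blocks.*

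*Proof.* Write $\partial f=(f(x)-f(0))/x$. We first show that $2^{-s}\partial f$ is the output of a program of length at most $3s+1$. We have $\partial f_0=1$ and
$$\partial(f_pf_q)=f_q\,\partial f_p+f_p(0)\,\partial f_q,\qquad\partial(g(f_p))=\tilde g(f_p)\,\partial f_p,$$
where $\tilde g(z)=(g(z)-g(a))/(z-a)$ and $a=f_p(0)$. If $g=P/Q$, the numerator $(P-g(a)Q)/(z-a)$ of $\tilde g$ has modulus at most $2/99$ on $|z|\le100$, by the maximum principle. So $\tilde g$ is a gate. Since $2^{p-j},2^{q-j}\le1/2$, each $2^{-j}\partial f_j$ is obtained from earlier functions in at most two operations.

Applying this three times gives
$$f(x)=f(0)+f'(0)x+\gamma x^2+Ax^3F(x),$$
where $1\le A\le2^{O(s)}$ and $F$ has a program of length $O(s)$. For $\delta\le1$, apply Lemma 2 to the function $\xi^3F(\delta\xi)$. We obtain $O(s)$ blocks that are feasible at the exact values and force
$$\xi^2\le\Xi\le1,\qquad|y-\xi^3F(\delta\xi)|\le B(\Xi-\xi^2),$$
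where $1\le B\le2^{O(s)}$ does not depend on $\delta$. Add the constraints $x=\delta\xi$ and
$$t\ge f(0)+f'(0)x+\gamma\delta^2\Xi+A\delta^3y.$$
The right side equals $f(x)$ at the exact values. At every solution it is at least $f(x)+\delta^2(\gamma-AB\delta)(\Xi-\xi^2)$. Since $\gamma\le1$ by Cauchy's estimate, we may take $\delta=\gamma/(AB)$. ∎

### 3.3 A Short Program for the Logarithm

We pass from $T_h$ to $T_{h/n}$ by an elliptic transformation of degree $n$, the higher-degree form of Landen's transformation. We use the classical fact that an even elliptic function of order $2r$ is a rational function of degree $r$ in the Weierstrass function $\wp$ of its lattice.

**Proposition 3.** *Let $N=n^K$ with an integer $K\ge1$. There are $\sigma,\lambda\in[N^{-O(1)},1/2]$ and a program of length $O(K)$ whose output $f$ satisfies*
$$|\lambda f(\xi)-\log(1+\sigma\xi)|\le N^{O(1)}e^{-N}\qquad(\xi\in\mathbb C,\ |\xi|\le1).$$

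*Proof.* *Step 1: the recursion.* For $0\le j\le2K$, let $h_j=Nn^{-j}$ and
$$t_j=T_{h_j},\qquad\frac1{p_j(u)}=\sum_{r\in\mathbb Z}\frac1{4\sinh^2((u+rh_j)/2)},\qquad q_j=p_j'.$$
Up to an additive constant, $1/p_j$ is the $\wp$-function of the lattice $h_j\mathbb Z+2\pi\mathrm i\mathbb Z$, which has index $n$ in the next lattice. The functions $p_{j+1}$, $q_{j+1}/q_j$ and $(t_{j+1}-t_j)/q_j$ are even, real on the real axis, and elliptic for the $j$th lattice, of order at most $4n+4$. Hence there are real rational functions $R_j,U_j,S_j$ of degree at most $2n+2\le3n$ with
$$p_{j+1}=R_j(p_j),\qquad q_{j+1}=q_jU_j(p_j),\qquad t_{j+1}=t_j+q_jS_j(p_j). \tag{3}$$

*Step 2: bounds near zero.* We have $1/N\le h_j\le N$ and $|\sinh z|\ge|\operatorname{Re}z|$. So $1/p_j=u^{-2}+O(N^2)$ for $|u|\le1/(2N)$. Also $T_h'=O(h\sum_re^{-|r|h})=O(1+h)$ for $|u|\le1$. Thus, for a small constant $c$ and $|u|\le c/N$,
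$$p_j=u^2(1+O(N^2|u|^2)),\qquad q_j=2u(1+O(N^2|u|^2)),\qquad t_j=O(N|u|). \tag{4}$$
Put $\rho=c^2/(2N^2)$. By Rouché's theorem, every $z$ with $|z|\le\rho$ equals $p_j(u)$ for some $|u|<c/N$. Therefore
$$|R_j(z)|\le2|z|,\qquad|U_j(z)|\le2,\qquad|S_j(z)|=O(N)\qquad(|z|\le\rho).$$
In particular, the reduced denominator of each of these functions can be written as $\prod_a(1-z/a)$, with at most $3n$ factors and $|a|\ge\rho$. It is within $1/50$ of 1 for $|z|\le\rho/(300n)$.

*Step 3: scaling.* Let $B$ be a large constant and $\beta_j=B^{j-2K-1}\rho/n$. In terms of $\hat p_j=p_j/\beta_j$, $\hat q_j=q_j/\beta_j$ and $\hat t_j=t_j/(N\beta_j)$, the recursion (3) reads
$$\hat p_{j+1}=\Big[\frac{R_j(\beta_j\hat p_j)}{B\beta_j}\Big],\qquad\hat q_{j+1}=\hat q_j\Big[\frac{U_j(\beta_j\hat p_j)}B\Big],\qquad\hat t_{j+1}=\frac{\hat t_j}B+\frac{\hat q_j}2\Big[\frac{2S_j(\beta_j\hat p_j)}{NB}\Big].$$
By Step 2, each bracket is a gate applied to $\hat p_j$. So the whole recursion takes $O(K)$ program operations.

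Put $\sigma=\beta_0/B$, $x=1+\sigma\xi$ and $u=\log x$. By (4), the starting values $\hat p_0,\hat q_0,\hat t_0$ lie in the unit disc. Since $h_0=N$, keeping only the terms with $r=0$ replaces $p_0,q_0,t_0$ by
$$\frac{(x-1)^2}x,\qquad x-\frac1x,\qquad\frac N2\cdot\frac{x-1}{x+1},$$
with errors $O(Ne^{-N})$. After scaling, these three expressions are gates in $\xi$. Start the recursion from them, and let $f$ be the computed value of $\hat t_{2K}$.

The Lipschitz bound gives $|f-\hat t_{2K}|\le2^{O(K)}Ne^{-N}/\beta_0=N^{O(1)}e^{-N}$. Take $\lambda=N\beta_{2K}$ and apply (2) with $h=1/N$. ∎

### 3.4 Enlarging the Interval

**Theorem 3.** *Fix a constant $H$. There is a set $G\subseteq\{(x,\nu):x>0,\ \nu\le\log x+\epsilon\}$ that contains $(e^u,u)$ for all real $|u|\le H$ and is representable by $O(1+\log\log(2/\epsilon)/\log n)$ blocks.*

*Proof.* Let $K\ge1$ be least such that $N=n^K$ exceeds a large constant times $\log(1/\epsilon)$. Take $f,\sigma,\lambda$ from Proposition 3. Cauchy's estimate gives $-f''(0)\ge\sigma^2/2$. Apply Proposition 2 to $-f$. For an absolute integer $c\ge1$, it represents the hypograph of
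$$\ell(x)=\lambda f((x-1)/\sigma)\quad\text{over }|x-1|\le N^{-c}$$
by $O(K)$ blocks. On this interval, $|\ell-\log|\le N^{O(1)}e^{-N}$.

The polynomial $\frac12e^{-100}(1+z/n)^n$ is a gate whose second derivative at zero is at least $e^{-100}/4$. By Proposition 2, there is an absolute $\delta_0\in(0,1]$ such that one block represents
$$\mathcal P=\{(a,b):b^n\le a,\ |b-1|\le\delta_0/n\}.$$
Choose a constant integer $J\ge1$ with $2^{-J}H\le\delta_0/2$. Define $G$ by the constraints
$$0\le a_0\le x^{2^{-J}},\qquad(a_{i-1},a_i)\in\mathcal P\quad(i\in[cK]),$$
$$|a_{cK}-1|\le N^{-c},\qquad\nu\le2^JN^c\ell(a_{cK})+\epsilon/2.$$
The first constraint is a chain of $J$ square roots, so the system uses $O(K)$ blocks.

By the choice of $N$, we have $2^JN^c|\ell-\log|\le\epsilon/2$. Every solution has $x>0$ and $2^JN^c\log a_{cK}\le\log x$, so $\nu\le\log x+\epsilon$. Conversely, $(e^u,u)$ is feasible with $a_i=\exp(2^{-J}n^{-i}u)$, because then $|a_i-1|\le\delta_0n^{-i}$. ∎

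## 4 Approximating the Exponential Cone

Reducing the range $[M^{-2},M^2]$ by square roots would cost about $\log\log M$ cones for every $d$. In this section, each block divides the logarithmic range by $n$. We work with the slack of the point $(e^u,u)$ in the relaxed gradient inequality at $e^v$. This slack is $S(u-v)$, where
$$S(t)=e^t-t-1+\epsilon.\qquad\text{We also put }\Sigma(t)=e^{-t/2}S(t).$$

### 4.1 Factorizing Separated Slacks

Call a kernel, that is, a function of $(u,v)$, *simple* if it is a sum of $O(1)$ terms
$$a(u)b(v)\|\phi(u)-\psi(v)\|^2,$$
with $a,b\ge0$ and $\phi,\psi$ taking values in a Euclidean space of dimension $O(n)$. No continuity is required. Each term is an inner product of two vectors of a Lorentz cone, because
$$2\|\phi-\psi\|^2=\big\langle(2\phi,\|\phi\|^2-1,\|\phi\|^2+1),\ (-2\psi,1-\|\psi\|^2,1+\|\psi\|^2)\big\rangle. \tag{5}$$

A *nonnegative product* is a kernel $a(u)b(v)$ with $a,b\ge0$. It is simple, and multiplying by it preserves simplicity. In particular, simplicity can be checked separately on $O(1)$ rectangles that partition the domain. If $|a(u)|\le A$ and $|b(v)|\le B$, then
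$$AB-ab=\tfrac12(A+a)(B-b)+\tfrac12(A-a)(B+b) \tag{6}$$
is a sum of two nonnegative products.

**Lemma 4.** *There is a constant $b_0$ such that the following holds for $b\ge b_0$. Let $\alpha(u)$ and $\alpha'(v)$ each take at most $n$ integer values, and suppose that $\theta=\alpha(u)-\alpha'(v)$ always satisfies $\theta=0$ or $|\theta|\ge20b$. Let $|\xi(u)|,|\eta(v)|\le b$. Let $\chi$ be a sum of at most three products $a_i(u)b_i(v)$ with $|a_i|,|b_i|\le e^b$. Then the kernel*
$$\mathbf 1_{\theta\ne0}\,\big(\Sigma(\theta+\xi-\eta)-\chi\big)$$
*is simple.*

*Proof.* Put $A=e^{-2b}$ and $E=3e^{3b}$. After multiplication by $e^{(\theta+\xi-\eta)/2}$, the expression in parentheses becomes
$$\Gamma(\theta)+e^\theta(e^{\xi-\eta}-A)+(\eta-\xi+2b+\epsilon)+e^{\theta/2}\big(E-e^{(\xi-\eta)/2}\chi\big),$$
where $\Gamma(\theta)=Ae^\theta-\theta-2b-1-Ee^{\theta/2}$.

The last three terms are sums of $O(1)$ nonnegative products. This follows, respectively, from
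$$e^{\xi-\eta}-A=(e^\xi-e^{-b})e^{-\eta}+e^{-b}(e^{-\eta}-e^{-b}),$$
from $\eta+b\ge0$ and $b-\xi\ge0$, and from (6). Also, $\mathbf 1_{\theta\ne0}$ is half the squared distance between the coordinate vectors indexed by $\alpha$ and $\alpha'$. It therefore remains to treat $\mathbf 1_{\theta\ne0}\Gamma(\theta)$.

For $\theta\ne0$, we have the identity
$$\Gamma(\theta)=e^\theta(A-\rho_1(\theta))+(1-\rho_0(\theta))+(|\theta|-2b-2), \tag{7}$$
where
$$\rho_1=\frac\theta{\sinh\theta}+\frac E{2\cosh(\theta/2)},\qquad\rho_0=|\theta|-\theta\coth\theta+\frac E{2\cosh(\theta/2)}.$$
Both functions are even. Redefine them to be zero for $|\theta|<20b$. Then $\sum_{\theta\in\mathbb Z}|\rho_i(\theta)|=O(e^{-7b})\le A$ for large $b$.

Consider the matrix $AI+(\rho_1(r-r'))_{r,r'}$, indexed by the at most $2n$ values of $\alpha$ and $\alpha'$. It is diagonally dominant, so it is the Gram matrix of some vectors $\phi_r$. These satisfy
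$$\tfrac12\|\phi_\alpha-\phi_{\alpha'}\|^2=\mathbf 1_{\theta\ne0}(A-\rho_1(\theta)).$$
The same argument treats $1-\rho_0$.

For the last term of (7), let $\beta=6b+6\le20b$. Let $F_r$ be the function on $\mathbb R$ that rises linearly from 0 to 1 on $[r,r+\beta]$ and is constant on either side. If $|\theta|\ge\beta$, then
$$\|F_\alpha-F_{\alpha'}\|_{L^2}^2=|\theta|-\beta/3=|\theta|-2b-2.$$
The differences of these at most $2n$ functions span a Euclidean space of dimension less than $2n$. ∎

### 4.2 Reducing the Range

**Theorem 4.** *The exponential cone has an outer $\epsilon$-approximation with $O(1+\log\log(M/\epsilon)/\log d)$ SOC constraints of dimension at most $d$.*

*Proof.* *Step 1: periodic truncations of the slack.* Fix a large integer constant $w\ge b_0$. Let $J\ge0$ be least with $wn^J>4\log M$, and put $w_j=wn^{J-j}$ for $0\le j\le J$. Since $S(u-v)$ depends only on $u-v$, we may factorize it for $u,v\in[0,w_0)$.

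Write $u=w_jr_j(u)+\{u\}_j$ with $r_j(u)\in\mathbb Z$ and $0\le\{u\}_j<w_j$. Let $\delta_j\in[-200,200]$ be the residue of $r_j(u)-r_j(v)$ modulo 401. Define
$$\kappa_j(u,v)=\begin{cases}\Sigma(\delta_jw_j+\{u\}_j-\{v\}_j),&|\delta_j|<20,\\ e^{w_j},&|\delta_j|\ge20.\end{cases}$$
Then $\kappa_0=\Sigma(u-v)$.

*Step 2: each difference $\kappa_j-\kappa_{j+1}$ is simple.* Fix the residues modulo 401 of $r_j(u),r_j(v),r_{j+1}(u),r_{j+1}(v)$. This selects one of $O(1)$ rectangles, on which $\delta_j$ and $\delta_{j+1}$ are constant. Put $w'=w_{j+1}$. The expansion
$$\Sigma(\xi-\eta)=e^{\xi/2}e^{-\eta/2}-(\xi+1-\epsilon)e^{-\xi/2}e^{\eta/2}+e^{-\xi/2}\eta e^{\eta/2}$$
shows that, on the rectangle, $\kappa_{j+1}$ is a sum of at most three products with factors bounded by $e^{20w'}$.

*Case 1: $|\delta_j|\ge20$.* Here $\kappa_j=e^{nw'}\ge3e^{40w'}$, and (6) applies.

In the remaining cases, set
$$\alpha(u)=\delta_jw_j+\{u\}_j-\{u\}_{j+1},\qquad\alpha'(v)=\{v\}_j-\{v\}_{j+1}.$$
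Each takes at most $n$ integer values, and
$$\alpha-\alpha'=w'\big(r_{j+1}(u)-r_{j+1}(v)\big)+w_j\big(\delta_j-r_j(u)+r_j(v)\big)\equiv\delta_{j+1}w'\pmod{401w'}.$$

*Case 2: $|\delta_j|<20\le|\delta_{j+1}|$.* Here $|\alpha-\alpha'|\ge20w'$ throughout. Apply Lemma 4 with $b=w'$, $\xi=\{u\}_{j+1}$, $\eta=\{v\}_{j+1}$ and $\chi=e^{w'}$.

*Case 3: $|\delta_j|,|\delta_{j+1}|<20$.* Replace $\alpha$ by $\alpha-\delta_{j+1}w'$, so that $\theta\in401w'\mathbb Z$. Put $\xi=\delta_{j+1}w'+\{u\}_{j+1}$ and $\eta=\{v\}_{j+1}$. The difference is $\Sigma(\theta+\xi-\eta)-\Sigma(\xi-\eta)$, which vanishes when $\theta=0$. Apply Lemma 4 with $b=20w'$ and $\chi=\kappa_{j+1}$.

*Step 3: the last kernel.* Take $G$ from Theorem 3 with $H=20w$. Homogenize its constraints by a variable $x_2\ge0$. This gives a convex cone $\hat G\subseteq\mathbb R^3$ whose slice at $x_2=1$ is $G$. On each of $O(1)$ rectangles, $\kappa_J$ is either a positive constant or
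$$\Sigma(\xi-\eta)=e^{-\xi/2}e^{\eta/2}\big\langle(e^\xi,1,\xi),\ (e^{-\eta},\eta-1+\epsilon,-1)\big\rangle,$$
where $\xi=\xi(u)$, $\eta=\eta(v)$ and $|\xi|\le H$. The first vector lies in $\hat G$. The second lies in the dual cone, since $\nu\le\log x+\epsilon\le xe^{-\eta}+\eta-1+\epsilon$ on $G$.

*Step 4: the formulation.* We have
$$S(u-v)=e^{(u-v)/2}\Big(\kappa_J+\sum_{j<J}(\kappa_j-\kappa_{j+1})\Big).$$
By (5) and Steps 2 and 3, after translating back,
$$S(u-v)=\langle\mathsf A(u),\mathsf B(v)\rangle\qquad(|u|,|v|\le2\log M),$$
with $\mathsf A(u)\in\mathcal K$ and $\mathsf B(v)\in\mathcal K^*$. Here $\mathcal K$ is a product of $O(J+1)$ Lorentz cones of dimension $O(n)$ and $O(1)$ copies of $\hat G$.

Let $C$ consist of those $x$ for which some $z\in\mathcal K$ and $\tau\ge0$ satisfy
$$e^{-v}x_1+(v-1+\epsilon)x_2-x_3=\tau+\langle z,\mathsf B(v)\rangle\qquad\text{for all }|v|\le2\log M.$$
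These equations define a linear subspace, so finitely many of them suffice. The number of blocks is as claimed.

Let $x\in\mathcal R^2\times\mathbb R$ and $u=\log(x_1/x_2)$. If $x\in K_{\exp}(0)$, then $z=x_2\mathsf A(u)$ and $\tau=x_2u-x_3$ show that $x\in C$. If $x\in C$, the equation with $v=u$ gives $x_3\le x_2(u+\epsilon)$. ∎

Taking $m$ copies proves the upper bound in Theorem 1.

## 5 Lower Bounds for SOC Approximations in the Extended Space

Let $C$ be a $(k,d)$-representable set satisfying (1). Fix the middle coordinate of every triple to 1, and collect the first and third coordinates in $x,\nu\in\mathbb R^m$. We use two facts from algebraic geometry.

- **Multihomogeneous Bézout bound** [9]. Consider $a+b$ polynomial equations on $\mathbb C^a\times\mathbb C^b$, of bidegrees at most $(d_i,e_i)$. The number of isolated solutions is at most the coefficient of $X^aY^b$ in $\prod_i(d_iX+e_iY)$.
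- **Chardin's bound** [3]. On an irreducible complex affine variety $V$ of dimension $m$, the polynomials of degree at most $T\ge1$ span a space of functions of dimension at most $\deg V\cdot\binom{T+m}m$.

We begin with a bound that does not involve $d$.

**Lemma 5.** *We have $k\ge m/3$.*

*Proof.* The set $C$ is not an affine subspace, so $k\ge1$. Suppose that $m>3k$.

Let $s^1,\dots,s^m$ lie in a Lorentz cone $\mathcal L$, with sum $s$. We claim that $s-2s^i\notin\mathcal L$ for at most three indices $i$. If $s$ is on the boundary, all $s^i$ are nonnegative multiples of $s$, and the claim is clear. Otherwise an automorphism of $\mathcal L$ maps $s$ to $(0,\dots,0,1)$. Then $s-2s^i\in\mathcal L$ whenever the last coordinate of $s^i$ is at most $1/4$, which proves the claim.

For $i\in[m]$, let $z^i$ be a feasible point of the extended formulation with $x=\mathbf 1$ and $\nu=-\epsilon\mathbf 1-m\mathbf e_i$. Apply the claim to each of the $k$ constraints. For some $i$, the affine combination $(\sum_lz^l-2z^i)/(m-2)$ is then feasible. It has $x=\mathbf 1$ and $\nu_i=-\epsilon+m/(m-2)>\epsilon$, contradicting (1). ∎

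Next, a small formulation yields a variety of small degree that is close to the logarithm in most coordinates.

**Lemma 6.** *Let $\mathcal X\subseteq\mathcal R^m$ be finite and nonempty. There is an irreducible variety $V\subseteq\mathbb C^{2m}$ of dimension $m$ with*
$$\deg V\le e^m\big(2e(d+1)\big)^{k+1}$$
*that contains, for each $x\in\mathcal X$, a real point $(x,\nu(x))$ such that $|\nu_i(x)-\log x_i|\le40\epsilon$ for at least $9m/10$ indices $i$.*

*Proof.* The feasible pairs $(x,\nu)$ have nonempty interior, so they remain free variables after the linear equations are eliminated. Discard auxiliary directions that affect no SOC constraint. The remaining variables are $x$ and $z=(\nu,z')\in\mathbb R^p$, with $p\le m+kd$.

For each $x\in\mathcal X$, choose a feasible $z_x$ with $\nu_i=\log x_i-\epsilon$ for all $i$. Add a ball constraint $\|z\|\le R$ that all $z_x$ satisfy strictly. Add a small positive constant to the last coordinate of each original SOC constraint. Now every $z_x$ is strictly feasible. By compactness, if the constant is small enough, every feasible point over $\mathcal X$ has $\nu_i\le\log x_i+2\epsilon$ for all $i$.

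Let $q_0=R^2-\|z\|^2$. For $j\in[k]$, let $q_j(x,z)$ be the square of the last coordinate of the $j$th constraint minus the squares of its other coordinates. The set $\mathcal O$ of those $x$ that admit a strictly feasible $z$ is open and convex. For $x\in\mathcal O$ and $\mu>0$, maximize
$$\sum_i\nu_i+\mu\sum_{j=0}^k\log q_j(x,z)$$
over strictly feasible $z$. The domain is bounded and the Hessian is negative definite. So there is a unique maximizer $z(x)$, and it is analytic in $x$.

For small $\mu$, comparison with $z_x$ gives $\sum_i\nu_i(x)\ge\sum_i\log x_i-2m\epsilon$ on $\mathcal X$. The nonnegative numbers $\log x_i+2\epsilon-\nu_i(x)$ thus sum to at most $4m\epsilon$. At most $m/10$ of them exceed $40\epsilon$, which is the required closeness.

With $\lambda_j=\mu/q_j$, the maximizer satisfies
$$\lambda_jq_j(x,z)=\mu\quad(0\le j\le k),\qquad\nabla_z\sum_i\nu_i+\sum_j\lambda_j\nabla_zq_j(x,z)=0. \tag{8}$$
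The Jacobian of (8) in $(z,\lambda)$ is nonsingular there, since eliminating $\lambda$ leaves the Hessian. Let $W$ be the Zariski closure of the connected analytic graph $\{(x,z(x),\lambda(x)):x\in\mathcal O\}$. It is irreducible of dimension $m$. Near each point of the dense open subset $W^\circ$ where the Jacobian is nonsingular, $W$ coincides with the solution set of (8) and is a graph over $x$.

Let $V$ be the closure of the projection of $W$ to $(x,\nu)$. It is irreducible of dimension $m$. A generic system of $m$ affine equations meets $V$ in $\deg V$ points, all in the image of $W^\circ$. Their preimages in $W^\circ$ are isolated solutions of these equations together with (8). Group the unknowns as $(x,z)$ and $\lambda$. The Bézout bound shows that $\deg V$ is at most the coefficient of $X^{m+p}Y^{k+1}$ in $(2X+Y)^{k+1}(X+Y)^pX^m$. Hence
$$\deg V\le2^{k+1}\binom{p+k+1}{k+1}\le\big(2e(d+1)\big)^{k+1}\Big(1+\frac m{k+1}\Big)^{k+1}\le e^m\big(2e(d+1)\big)^{k+1}.\qquad∎$$

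In the opposite direction, polynomials of degree $2D$ can distinguish $D^2$ points near the graph of the logarithm. Recall that $\Lambda=\log(M/\epsilon)$.

**Lemma 7.** *There are constants $c>0$ and $D_0$ with the following property. For every integer $D\in[D_0,\Lambda^c]$ and $N=D^2$, there are points $\xi_b\in\mathcal R$, weights $\omega_b>0$ and real polynomials $P_a(x,\nu)$ of degree at most $2D$, for $a,b\in[N]$, such that*
$$|\omega_bP_a(\xi_b,\nu)-\mathbf 1_{a=b}|\le N^{-20}\qquad\text{whenever }|\nu-\log\xi_b|\le40\epsilon.$$

*Proof.* *Case 1: $\log(1/\epsilon)\ge\Lambda/2$.* Let $\rho=1+1/(2N)$, $\xi_b=\rho^b\in[1,2]$ and $\omega_b=1$. The sequences $b\mapsto\rho^{ib}b^j$, for $0\le i,j<D$, form a basis of the solutions of a linear recurrence of order $N$. So their values at $b\in[N]$ form a nonsingular matrix.

Its entries are at most $(2N)^D$, and they become integers after multiplication by $(2N)^{ND}$. By Cramer's rule, the entries of the inverse are at most $\exp(D^{O(1)})$ in modulus. The inverse supplies combinations $P_a$ of the monomials $x^i(\nu/\log\rho)^j$ with $P_a(\xi_b,\log\xi_b)=\mathbf 1_{a=b}$.

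Their derivatives in $\nu$ are at most $\exp(D^{O(1)})$ in modulus on $[1,2]\times[-21,21]$. The error is therefore at most $40\epsilon\exp(D^{O(1)})$. This is below $N^{-20}$ for small $c$ and large $D_0$.

*Case 2: $\log M\ge\Lambda/2$.* Choose $t_0,\dots,t_{D-1}\in[-1,1]$ that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials then satisfy $|L_j|\le1$ on $[-1,1]$. Markov's inequality gives $|L_j^{(r)}|\le D^{2r}$ there, so Taylor's formula yields
$$|L_j(t+\zeta)-L_j(t)|\le e^{D^2|\zeta|}-1\qquad(t\in[-1,1]). \tag{9}$$
Let $\Gamma=D^{60}$ and $\Delta=D^{50}$. Index by pairs $0\le i,j<D$, and set
$$\xi_{ij}=e^{i\Gamma+\Delta t_j},\qquad\omega_{ij}=e^{\Gamma i^2/2}\xi_{ij}^{-i},\qquad P_{ij}=e^{-\Gamma i^2/2}x^iL_j\Big(\frac{\nu-i\Gamma}\Delta\Big).$$
For small $c$, we have $|\log\xi_{ij}|\le D^{61}\le\log M$. Direct substitution gives
$$\omega_{i'j'}P_{ij}(\xi_{i'j'},\nu)=e^{-\Gamma(i-i')^2/2+(i-i')\Delta t_{j'}}\,L_j\Big(\frac{\nu-i\Gamma}\Delta\Big).$$
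If $i=i'$, the argument of $L_j$ is within $20/\Delta$ of $t_{j'}$, and (9) bounds the error by $40D^{-48}$. If $i\ne i'$, the argument has modulus at most $D^{11}$, and (9) bounds the whole expression by $\exp(D^{13}-\Gamma/4)$. Both bounds are below $D^{-40}=N^{-20}$ for large $D$. ∎

**Theorem 5.** *Every $(k,d)$-representable $\epsilon$-approximation of $m$ exponential cones has $k=\Omega\big(m(1+\log\Lambda/\log d)\big)$.*

*Proof.* Let $D=\lfloor\Lambda^c\rfloor$. If $D$ is below a large constant, Lemma 5 suffices. Otherwise take the data of Lemma 7, and apply Lemma 6 to the points $x_{\mathbf b}=(\xi_{b_1},\dots,\xi_{b_m})$, $\mathbf b\in[N]^m$.

Call an index $i$ *good* for $\mathbf b$ if $|\nu_i(x_{\mathbf b})-\log\xi_{b_i}|\le40\epsilon$. At least $(N/2)^m$ words $\mathbf b$ have the same set $I$ of good indices, and $|I|\ge9m/10$. Among them, greedily choose a family $\mathcal B$ in which any two words differ in more than $m/10$ positions of $I$. Each choice excludes at most $2^mN^{m/5}$ words, so
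$$|\mathcal B|\ge D^{8m/5}/4^m.$$

For $\mathbf a\in\mathcal B$, put $Q_{\mathbf a}(x,\nu)=\prod_{i\in I}P_{a_i}(x_i,\nu_i)$. Consider the matrix with entries
$$Q_{\mathbf a}\big(x_{\mathbf b},\nu(x_{\mathbf b})\big)\prod_{i\in I}\omega_{b_i}\qquad(\mathbf a,\mathbf b\in\mathcal B).$$
Its diagonal entries are at least $2^{-m}$. Every other entry has modulus at most $2^m(N^{-20})^{m/10}$. The off-diagonal moduli in a row therefore sum to at most $(2/N)^m<2^{-m}$, and the matrix is nonsingular.

So the polynomials $Q_{\mathbf a}$, of degree at most $2Dm$, are linearly independent on $V$. Chardin's bound and Lemma 6 give
$$\frac{D^{8m/5}}{4^m}\le\deg V\cdot\binom{2Dm+m}m\le e^m\big(2e(d+1)\big)^{k+1}(3eD)^m.$$
Taking logarithms,
$$(k+1)\log\big(2e(d+1)\big)\ge m\Big(\tfrac35\log D-\log(12e^2)\Big).$$
Since $k\ge1$ and $D$ is large, $k=\Omega(m\log\Lambda/\log d)$. Combining this with Lemma 5 completes the proof. ∎

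Theorems 4 and 5 together prove Theorem 1.

## 6 Conclusion

This paper determines, up to absolute constants, how many Lorentz cones of a given dimension are needed to approximate any number of exponential cones, for every range and accuracy. The lower bound applies to formulations that replace the exponential cones of an MIECP without using its other constraints.

The constants in Sections 3 and 4 are large, and we have not studied the encoding length of the coefficients or the numerical behavior of these formulations. The explicit two-cone formulation of Theorem 2 is the natural candidate for computational tests. For a fixed number of cones, the exact exponent of $\log(M/\epsilon)$ in the optimal dimension remains open.
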